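# Online Linear Optimization Against a Drifting Benchmark

Claude

*Autonomous unpublished manuscript*

## Abstract

Awerbuch and Kleinberg reduced online linear optimization with bandit feedback to offline linear optimization. In dimension $d$, their algorithm has regret $O(d^{5/3}T^{2/3})$ over $T$ trials relative to the best fixed strategy. Later work lowered this to $O(d\sqrt{T\log T})$. We keep their model and allow the benchmark to move. We give one polynomial-time algorithm, using only a linear optimization oracle, whose regret is $O(d\sqrt{T\log T})$ against every fixed strategy and

$$\tilde O\big(d\sqrt T+d^{4/5}P^{2/5}T^{3/5}\big)$$

against every sequence of strategies of path length $P$. The algorithm is not told $P$. The bound is optimal in $d$, $P$ and $T$ up to logarithmic factors. Earlier methods give $P^{1/3}T^{2/3}$, even when $P$ is known.

The same algorithm is optimal for benchmarks of bounded $p$-variation, for all $p>0$ at once. Its main ingredient is a pricing step that combines a randomized coarse decision with small corrections. A correction of length $\delta$ then needs only about $\delta^2$ extra exploration.

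## 1 Introduction

In online linear optimization with bandit feedback, an algorithm repeatedly selects a strategy from a set $S\subseteq\mathbb R^d$ and learns only the cost of that strategy. Awerbuch and Kleinberg [3], motivated by routing with end-to-end feedback, showed that an offline optimizer for $S$ suffices to compete with the best fixed strategy. When conditions change over time, every fixed strategy may be poor, and one would rather compete with a strategy that drifts. Two difficulties arise.

**Small moves are numerous.** Treating each move of the benchmark as a change of strategy charges far too much for a short move. Ignoring the moves shorter than $\delta$ costs $\delta$ in every trial.

**Small corrections must be feasible.** One can try to learn a coarse position and a small correction separately. But a bandit algorithm must randomize its coarse position, and a correction that is feasible at one position may be infeasible at another.

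This paper overcomes both difficulties and determines the optimal regret up to logarithmic factors.

### 1.1 Problem formulation

We use the model of Theorem 2.7 in [3].

- The strategy set $S$ is a compact set spanning $\mathbb R^d$. It is given by an oracle that minimizes linear functions over it. The number of trials $T\ge2$ is known.
- In trial $t$ the algorithm selects $x_t\in S$, and it pays and observes $c_t\cdot x_t$. Costs satisfy $|c_t\cdot x|\le M$ on $S$. We take $M=1$, since all regret bounds scale linearly with $M$.
- The adversary is *oblivious* unless stated otherwise: it fixes $c_1,\dots,c_T$ in advance. An *adaptive* adversary may choose $c_t$ after seeing $x_1,\dots,x_{t-1}$.

Put $K=\operatorname{conv}(S)$ and $B=\operatorname{conv}(S\cup-S)$. Let $\|\cdot\|$ be the norm with unit ball $B$. Its dual is $\|c\|_*=\max_{x\in S}|c\cdot x|$, and the dual unit ball $\Gamma$ is the set of legal cost vectors. Thus $\|x-x'\|$ is the largest possible cost difference between $x$ and $x'$. It does not depend on the coordinate system.

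A *benchmark* is a nonrandom sequence $u=(u_1,\dots,u_T)$ in $K$. When the adversary is oblivious, $u$ may be chosen with knowledge of all the costs. Define

$$\operatorname{Regret}(u)=\mathbf E\sum_{t=1}^T c_t\cdot(x_t-u_t).$$

Constant benchmarks give the regret studied in [3]. We measure the drift of $u$ in three ways.

- The *path length* is $P(u)=\sum_{t<T}\|u_{t+1}-u_t\|$.
- For $p>0$, the *$p$-variation* $V_p(u)$ is the maximum of $\sum_k\|u_{t_k}-u_{t_{k-1}}\|^p$ over increasing sequences of trials. Note that $V_1=P$.
- $N_u(\varepsilon)$ is the least number of intervals in a partition of $\{1,\dots,T\}$ such that $u$ has diameter at most $\varepsilon$ on each interval.

Throughout, $L=\lfloor\log_2T\rfloor+1$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and a tilde hides powers of $L$.

### 1.2 Our contributions

We construct one algorithm, running in time polynomial in $d$ and $T$, with all of the following guarantees (Theorem 3.1 and Corollary 3.4).

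1. Its regret against every constant benchmark is $O(d\sqrt{T\log T})$.
2. Its regret against every benchmark $u$ is $\tilde O\big(d\sqrt T+d^{4/5}P(u)^{2/5}T^{3/5}\big)$.
3. More generally, for every $u$ and every $p>0$, its regret is
$$\tilde O\Big(d\sqrt T+T\Big(\frac{d^2V_p(u)}{T}\Big)^{\alpha(p)}\Big),\qquad \alpha(p)=\begin{cases}2/(4+p),&p\le2,\\ 1/(1+p),&p\ge2.\end{cases}$$

Bounds 2 and 3, capped at $T$, are optimal up to logarithmic factors in the worst case over $S$, for every $d\ge3$. This holds even for algorithms that know the drift and have unlimited running time (Corollary 4.3).

Bound 1 is a known rate. We include it to show that the other guarantees cost only a constant factor on the original problem. We have not optimized the logarithms in bounds 2 and 3, or the degree of the running time.

### 1.3 Comparison with existing work

For constant benchmarks, Dani, Hayes and Kakade [6] obtained regret of order $\sqrt T$, and Bubeck, Cesa-Bianchi and Kakade [4] obtained $O(d\sqrt{T\log T})$. Polynomial-time algorithms with regret $\tilde O(d\sqrt T)$ appear in [10, 12]. Wei [20] gives a recent approach based on perturbed leaders. The dependence $d\sqrt T$ cannot be improved.

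For benchmarks with $k$ constant pieces and known $k$, Luo, Zhang, Zhao and Zhou [16] note that regret $\tilde O(d\sqrt{kT})$ is attainable on general strategy sets. Rounding a path to $k$ pieces costs $TP/k$. Optimizing $k$ then gives $\tilde O(d\sqrt T+T(d^2P/T)^{1/3})$. This is the best earlier path-length bound for our problem that we know of. We improve the exponent $1/3$ to $2/5$ and remove the need to know $P$.

Path-length regret goes back to Zinkevich [25]. With full information the optimal rate is $\sqrt{T(1+P)}$ [22]. Dynamic regret for linear bandits over all of $\mathbb R^d$, where feasibility is not an issue, is treated in [13, 18]. For convex costs with bandit feedback, Zhao, Wang, Zhang and Zhou [24] obtained $T^{3/4}\sqrt{1+P}$ in fixed dimension. The closest work is that of Liu, Baudry, Zimmert, Rebeschini and Akhavan [14]. For convex costs they prove an upper bound of order $P^{1/3}T^{2/3}$ with known $P$, and a lower bound of order $P^{2/5}T^{3/5}$. Our lower bound for $p=1$ is a linear version of theirs, built on quadratic instances like those of Shamir [19]. Our main contribution is the matching upper bound.

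M. Zhang [23] recently showed how to adapt to an unknown number of switches in multi-armed bandits against an oblivious adversary. This is impossible against an adaptive one [17]. Section 3 follows his design: auxiliary learners on dyadic intervals use random rates and earn credit, and the credit pays for raising the rate of a main learner.

We also use several standard devices: the least-squares cost estimate [6], continuous exponential weights [10, 12], weight sharing [2, 11], and chaining with one learner per scale [8]. Charging a learner for its distance from a feasible set is an idea of Cutkosky and Orabona [5]. Our pricing step extends it to a constraint that couples a distribution over coarse points with a single correction vector.

## 2 Tracking a known amount of drift

### 2.1 Overview of algorithm

Suppose we aim for regret about $\gamma$ per trial, and put $\delta=\sqrt\gamma$. A *coarse learner* follows the benchmark at resolution $\delta$ and proposes a random point $v$. *Fine learners* work at resolutions $\delta/2,\delta/4,\dots,\gamma$. Together they request a correction $w^*$, which is formed from their means.

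The point $v+w^*$ may be infeasible. We therefore move each $v$ to its own feasible point $x=v+w$, and ask only that the corrections $w$ be close to $w^*$ on average. A dual vector, the *price*, divides the remaining discrepancy among the learners as convex losses.

The coarse learner needs information about $v$, although we play $x$. To supply it, we explore the unit vector $w/\|w\|$ with probability proportional to $\|w\|^2$. This adds a multiple of $ww^\top$ to the second-moment matrix of our moves. This is why a correction of length $\delta$ costs $\delta^2$ rather than $\delta$.

In the resulting bound, a move of the benchmark at scale $\varepsilon\in[\gamma,\sqrt\gamma]$ costs about $d^2\varepsilon^2/\gamma^2$. This suggests the following definition.

**Definition 2.1.** A rate $\gamma\in(0,1]$ is *admissible* for $u$ if
$$d^2\varepsilon^2N_u(\varepsilon)\le\gamma^3T\qquad\text{for all }\varepsilon\in[\gamma,\sqrt\gamma].$$

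**Observation 2.2.** Taking $\varepsilon=\sqrt\gamma$ shows that every admissible rate is at least $d/\sqrt T$. For constant $u$ this condition is also sufficient.

If $\gamma$ is admissible, then so is every $\gamma'\in[\gamma,1]$. Only the scales $\sqrt\gamma<\varepsilon\le\sqrt{\gamma'}$ need checking, and for those $d^2\varepsilon^2N_u(\varepsilon)\le d^2\gamma'N_u(\sqrt\gamma)\le\gamma'\gamma^2T$.

### 2.2 Augmenting a barycentric spanner

By Proposition 2.5 of [3], the oracle lets us compute in polynomial time a *2-approximate barycentric spanner*. This is a basis contained in $S$ in which every point of $S$, and hence of $B$, has coefficients in $[-2,2]$. We enlarge it by steps of the kind used in optimal design [21], so that our cost estimates will be bounded on all of $B$.

For a distribution $\lambda$ on $B$, write $\Sigma(\lambda)=\mathbf E_{z\sim\lambda}zz^\top$.

**Proposition 2.3.** *Let $Y\subseteq B$ be finite, let $A_0$ be positive semidefinite, and let $\gamma>0$. In time polynomial in $d$ and $|Y|$ one can compute a finitely supported distribution $\lambda$ on $B$ such that $A=A_0+\gamma\Sigma(\lambda)$ is invertible and*
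$$\|A^{-1}z\|_*\le4d/\gamma\qquad\text{for all }z\in Y\cup\operatorname{supp}\lambda.$$

*Proof.* Start with the uniform distribution $\lambda_0$ on the spanner. Each of the required inequalities can be tested with two oracle calls.

A failed test gives $b\in S$ with $|b^\top A^{-1}z|>4d/\gamma$. By Cauchy–Schwarz, some $e\in\{b,z\}$ has $e^\top A^{-1}e>4d/\gamma$. Scale $\lambda$ by $1-\frac1{2d}$ and put the remaining mass on $e$. The new matrix dominates $(1-\frac1{2d})(A+\frac{\gamma}{2d}ee^\top)$. So the determinant grows by a factor of at least $3(1-\frac1{2d})^d\ge\frac32$.

Every $b\in B$ satisfies $b^\top\Sigma(\lambda_0)^{-1}b\le4d^2$, so $\Sigma(\lambda)\preceq4d^2\Sigma(\lambda_0)$ at all times. The determinant can therefore grow by at most $(4d^2)^d$ in total, and there are $O(d\log 2d)$ iterations. ∎

### 2.3 The tracking algorithm

The algorithm makes two kinds of move.

- To *play* $z\in K$, it selects a random $x\in S$ with mean $z$ and records $y=c\cdot x$.
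- To *probe* $z\in B$, it draws $x\in S$ and a sign $\sigma$ with $\mathbf E[\sigma x]=z$. It selects $x$ and records $y=\sigma\,c\cdot x$.

In both cases $|y|\le1$ and $\mathbf Ey=c\cdot z$. A play has expected cost $c\cdot z$, and a probe has cost at most $1$.

A *tracker* has a rate $\gamma\in[d/\sqrt T,1/16]$ and an integer depth $j$. It is either *full*, meaning $\gamma=4^{-j}$, or *flat*, meaning $j=0$. For $0\le i\le j$ set

$$\varepsilon_i=2^{-i}\sqrt\gamma,\qquad\eta=\frac\gamma{16d},\qquad\eta_i=4^i\eta,\qquad n=T^3.$$

In both cases $(j+1)\gamma\le\frac14$ and $4^i\varepsilon_i\le1$.

The tracker has a coarse learner $0$ and fine learners $1,\dots,j$. Learner $i$ keeps a finite measure $\mu_i$ on $B\cup\{\star\}$, of total mass $|\mu_i|$. Initially $\mu_i$ is a unit mass at $\star$. Let $\nu$ be the uniform probability measure on $B$ plus a unit mass at $\star$.

At each step the tracker is given a *fallback* strategy $a\in S$. When read as a vector, $\star$ means $a$ for learner $0$ and the zero vector for the other learners. For $g\in\Gamma$ define

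$$\psi_g(v)=\min_{x\in K}\big\{\|x-v\|^2-g\cdot(x-v)\big\}\quad(v\in B),\qquad\psi_g(\star)=0.$$

On $B$, the function $\psi_g$ is convex because it is a partial minimum of a jointly convex function. Since $\|x-v\|\le2$, we have $|\psi_g|\le6$, and $\psi_g(v)$ is 5-Lipschitz in $v$ and 2-Lipschitz in $g$.

Below, $\langle\cdot\rangle$ denotes an average over $k=1,\dots,n$.

---

**One step of the tracker.**

1. **Share and sample.** For each $i$, replace $\mu_i$ by $\mu_i+|\mu_i|\nu/T$. Draw $\omega_i^1,\dots,\omega_i^n$ independently from $p_i=\mu_i/|\mu_i|$. Write $v^k$ for the vector of $\omega_0^k$, and $b_i^k$ for the vector of $\omega_i^k$ when $i\ge1$. Put $w^*=\sum_{i=1}^j3\varepsilon_i\langle b_i^k\rangle$.

2. **Price.** Find $g\in\Gamma$ and $x^1,\dots,x^n\in K$, with $x^k=a$ whenever $\omega_0^k=\star$, such that the corrections $w^k=x^k-v^k$ satisfy
$$\big\langle\|w^k\|^2\big\rangle+\big\|\langle w^k\rangle-w^*\big\|\le\big\langle\psi_g(\omega_0^k)\big\rangle+g\cdot w^*+\gamma.\tag{1}$$

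3. **Choose a move.** Choose one of the following:
   - probe $w^k/\|w^k\|$, with probability $\|w^k\|^2/(16n)$ for each $k$;
   - probe $b_i^k$, with probability $\gamma/n$ for each $i\ge1$ and each $k$;
   - probe a point drawn from $\lambda$, with probability $\gamma$;
   - with the remaining probability, play $x^k$ for a uniformly random $k$.

   Here $\lambda$ comes from Proposition 2.3, with $Y$ the points of the other three cases and $A_0$ their contribution to the second moment. Thus the chosen point $z$ has $\mathbf Ezz^\top=A$.

4. **Update.** Observe $y$ and put $\hat c=A^{-1}zy$. Define the losses
$$\ell_0(\omega)=\hat c\cdot\omega+\psi_g(\omega),\qquad\ell_i(\omega)=3\varepsilon_i(\hat c+g)\cdot\omega\quad(i\ge1).$$
   Multiply each $\mu_i$ by the function $\exp(-\eta_i(\ell_i(\omega)-\ell_i(\star)))$.

---

Step 2 is always possible. The function $\langle\|w^k\|^2-g\cdot w^k\rangle+g\cdot w^*$ is convex in the free points $x^k$ and affine in $g$. Its maximum over $g\in\Gamma$ is the left side of (1). Its minimum over the points is the right side without the term $\gamma$. The minimax theorem therefore gives (1) with $\gamma$ to spare.

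In step 3 the probes have total probability at most $\frac14+(j+1)\gamma\le\frac12$.

The *wealth* of the tracker is

$$W=\sum_{i=0}^j\eta_i^{-1}\ln|\mu_i|.$$

It starts at $0$. It is never negative, because the mass at $\star$ never decreases.

### 2.4 Analysis of the tracker

We show that the wealth grows only when the tracker outperforms its fallback, and that it must grow when a slowly drifting benchmark does so.

Conditionally on the samples in step 1,

$$\mathbf E\hat c=c,\qquad\mathbf E[\hat c^\top A\hat c]\le d,\qquad\|\eta\hat c\|_*\le\tfrac14.\tag{2}$$

The first two statements follow from $A=\mathbf Ezz^\top$, and the third is Proposition 2.3. Since $\eta\le1/256$ and $4^i\varepsilon_i\le1$, each function $\eta_i\ell_i$ is bounded by $1$ in absolute value and is 1-Lipschitz on $B$.

**Lemma 2.4.** *Fix the state before a step, the cost vector $c\in\Gamma$ and the fallback $a$. Let $x\in S$ be the strategy selected and $\Delta W$ the change in wealth. Then $\Delta W\le O(d/\gamma)$ always, and*
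$$\mathbf E[c\cdot(x-a)+\Delta W]\le O((j+1)\gamma).$$

*Proof.* The update rule gives

$$\Delta W=\hat c\cdot a+\sum_i\frac1{\eta_i}\Big[\ln\Big(1+\frac2T\Big)+\ln\int e^{-\eta_i\ell_i}\,dp_i\Big].\tag{3}$$

The first assertion follows from $|\eta_i\ell_i|\le1$ and $\sum_i1/\eta_i=O(d/\gamma)$.

We next replace each integral by a sample average. The function $e^{-\eta_i\ell_i}$ belongs to a family indexed by $(\eta\hat c,g)\in\Gamma^2$. This family is uniformly bounded and $O(1)$-Lipschitz in its index. Let $\xi_i$ be the largest difference, over the family, between the integral under $p_i$ and the sample average. The set $\Gamma^2$ has a $1/T$-net of size $(3T)^{2d}$. Hoeffding's inequality, a union bound and $d\le\sqrt T$ give

$$\mathbf E\xi_i=O\big(1/T+\sqrt{dL/n}\big)=O(1/T).$$

Write $\langle\ell_i\rangle$ for $\langle\ell_i(\omega_i^k)\rangle$. Apply $\ln s\le s-1$ in (3), and then $e^{-s}\le1-s+s^2$ for $|s|\le1$. Since $d/(\gamma T)\le\gamma$, we obtain

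$$\mathbf E\Delta W\le c\cdot a-\mathbf E\sum_i\langle\ell_i\rangle+\mathbf E\sum_i\eta_i\langle\ell_i^2\rangle+O(\gamma).\tag{4}$$

For the quadratic term, note that $vv^\top\preceq2xx^\top+2ww^\top$ whenever $v=x-w$. The probabilities in step 3 therefore give

$$A\succeq\tfrac1{32}\big\langle v^k(v^k)^\top\big\rangle+\gamma\sum_{i\ge1}\big\langle b_i^k(b_i^k)^\top\big\rangle.$$

Since $\eta_i\varepsilon_i^2=\eta\gamma$, it follows that

$$\sum_i\eta_i\langle\ell_i^2\rangle\le\eta\big(2\langle(\hat c\cdot v^k)^2\rangle+72\big)+18\eta\gamma\sum_{i\ge1}\big(\langle(\hat c\cdot b_i^k)^2\rangle+1\big)\le\eta\,(64\,\hat c^\top A\hat c+77).$$

By (2), this has expectation $O(\eta d)=O(\gamma)$.

For the linear term, condition on the samples. A probe costs at most $2$ more than a play. Using $\|c\|_*\le1$ and then (1),

$$\begin{aligned}
\mathbf E[c\cdot x]&\le c\cdot\langle v^k\rangle+c\cdot\langle w^k\rangle+\tfrac18\langle\|w^k\|^2\rangle+2(j+1)\gamma\\
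&\le c\cdot\langle v^k\rangle+c\cdot w^*+\|\langle w^k\rangle-w^*\|+\langle\|w^k\|^2\rangle+2(j+1)\gamma\\
&\le c\cdot\langle v^k\rangle+\langle\psi_g(\omega_0^k)\rangle+(c+g)\cdot w^*+(2j+3)\gamma\\
&=\mathbf E\sum_i\langle\ell_i\rangle+(2j+3)\gamma.
\end{aligned}$$

Average over the samples and add (4). ∎

Now fix a benchmark $u$. For $0\le i\le j$, choose a partition attaining $N_u(\varepsilon_i)$. Let $u_t^{(i)}$ be the value of $u$ at the first trial of the interval containing $t$. Then $u_t^{(i)}\in K$ and $\|u_t^{(i)}-u_t\|\le\varepsilon_i$. Put $\tilde u=u^{(j)}$.

For an interval $I$, let $s_i(I)$ count the pairs $t,t+1\in I$ separated by the $i$-th partition, and set

$$D(I)=\frac{d^2}\gamma\sum_{i=0}^j4^{-i}s_i(I).$$

Suppose the tracker is full and $\gamma$ is admissible. Since $4^{-i}=\varepsilon_i^2/\gamma$, any disjoint intervals $I_1,I_2,\dots$ satisfy

$$\sum_kD(I_k)\le\frac{d^2}{\gamma^2}\sum_{i=0}^j\varepsilon_i^2N_u(\varepsilon_i)\le L\gamma T.\tag{5}$$

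**Lemma 2.5.** *There is an absolute constant $\kappa_1\ge1$ with the following property. Suppose the tracker has taken its steps in a set $\mathcal T$ of trials, with fallbacks $a_t$ and estimates $\hat c_t$. Then for every interval $I$, and every outcome of the random choices,*
$$W\ge\sum_{t\in\mathcal T\cap I}\big(\hat c_t\cdot(a_t-\tilde u_t)-4\gamma\big)-\kappa_1L\Big(\frac{d^2}\gamma+D(I)\Big).$$

*Proof.* Consider learner $i$, a run of consecutive steps, and a point $\omega\in B$. The set $(1-1/T)\omega+B/T$ lies in $B$, has $\nu$-measure $T^{-d}$, and is within distance $2/T$ of $\omega$. The sharing at the start of the run gives this set mass at least $T^{-d-1}|\mu_i|$, where $|\mu_i|$ is the total mass before the run. Since the functions $\eta_i\ell_i$ are 1-Lipschitz, $\ln|\mu_i|$ increases during the run by at least

$$\eta_i\sum_{\text{steps of the run}}\big(\ell_i(\star)-\ell_i(\omega)\big)-(d+1)\ln T-2.\tag{6}$$

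The same bound holds for $\omega=\star$.

Outside $I$, compare every learner with $\star$. Inside $I$, compare learner $0$ with $u_t^{(0)}$, and learner $i\ge1$ with $(u_t^{(i)}-u_t^{(i-1)})/(3\varepsilon_i)$, which lies in $B$. In a trial $t\in I$, the losses of these points add up to

$$\hat c_t\cdot\tilde u_t+\psi_g(u_t^{(0)})+g\cdot(\tilde u_t-u_t^{(0)})\le\hat c_t\cdot\tilde u_t+\|\tilde u_t-u_t^{(0)}\|^2\le\hat c_t\cdot\tilde u_t+4\gamma.$$

Here we took $x=\tilde u_t$ in the definition of $\psi_g$. The losses of $\star$ add up to $\hat c_t\cdot a_t$.

The comparison sequence has at most $s_0(I)+3$ constant runs for learner $0$, and at most $s_i(I)+s_{i-1}(I)+3$ for learner $i\ge1$. Apply (6) to each run, divide by $\eta_i=4^i\gamma/(16d)$, and sum. ∎

**Theorem 2.6.** *Run a tracker with a fixed fallback in a possibly random set $\mathcal T$ of trials. Assume that, given the past, $c_t$ and the event $t\in\mathcal T$ are independent of the tracker's random choices in trial $t$. Then $\mathbf E\sum_{t\in\mathcal T}c_t\cdot(x_t-u_t)$ is at most*

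- *(a) $O(L^2\gamma T)$, if the tracker is full and $\gamma$ is admissible for $u$;*
- *(b) $O(\gamma T+Ld^2/\gamma)$, if the tracker is flat and $u$ is constant.*

*In particular, these bounds hold against an adaptive adversary.*

*Proof.* Summing Lemma 2.4 gives

$$\mathbf E\sum_{t\in\mathcal T}c_t\cdot(x_t-a)\le-\mathbf EW+O((j+1)\gamma T).$$

Bound $\mathbf EW$ from below using Lemma 2.5, with $I=\{1,\dots,T\}$, and the unbiasedness of $\hat c_t$. For (a), use $\|\tilde u_t-u_t\|\le\gamma$, inequality (5), and $d^2/\gamma\le\gamma T$. For (b), use $\tilde u=u$ and $D(I)=0$. ∎

### 2.5 Running time

We count arithmetic operations on real numbers and oracle calls. Three standard tools are needed.

- **Convex programming [9].** Suppose a convex body has known inner and outer balls and a linear optimization or separation oracle. Then one can test membership, and minimize a Lipschitz convex function, to accuracy $\zeta$. The time is polynomial in the dimension and in the logarithms of $1/\zeta$, the radii and the Lipschitz constant.
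- **Log-concave sampling [1, 15].** Let $F$ be a Lipschitz convex function on such a body. One can sample from the density proportional to $e^{-F}$ within total variation $\zeta$. One can also estimate $\int e^{-F}$ within a factor $1\pm\zeta$, with failure probability $\zeta$. The time is polynomial in the dimension, the outer radius, the inverse inner radius, the Lipschitz constant and $1/\zeta$.
- **Decomposition [7].** Suppose a point is within Euclidean distance $\zeta$ of the convex hull of a compact set of diameter $R$. Then $O(R^2/\zeta^2)$ linear optimizations give an explicit convex combination within $2\zeta$ of it.

**Proposition 2.7.** *The tracker can be implemented in time polynomial in $d$ and $T$, changing its regret bounds only by constant factors. Its wealth can be estimated within $\pm1$ in polynomial time, with any prescribed inverse-polynomial failure probability.*

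*Proof.* Use the spanner as the coordinate basis. Then $B$ contains the $\ell_1$ unit ball and lies in $[-2,2]^d$. So $B$ and its polar $\Gamma$ have polynomially related inner and outer radii, and the oracle optimizes over $B$ and separates over $\Gamma$. The set $K$ may have empty interior, so in computations we replace it by $K+\zeta B$. This changes our Lipschitz objectives by $O(\zeta)$.

Convex programming now evaluates $\|\cdot\|$ and $\psi_g$ with exponentially small error. It also optimizes each side of (1) to within $\gamma/4$. Decomposition turns the points $x^k$ into explicit convex combinations of strategies, at a further loss of $\gamma/4$. Hence (1) holds and plays are carried out exactly.

Probes are decomposed with error at most $T^{-2}$ in $\|\cdot\|$. This gives $\|\mathbf E\hat c-c\|_*\le4d/(\gamma T^2)=O(\gamma)$. Here and in Section 3, unbiasedness is applied only to vectors of norm $O(1)$. So the error is absorbed by the existing $O(\gamma)$ terms for each step.

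Finally, $\mu_i$ is an atom plus at most $T$ measures, one for each sharing step. Each has density proportional to $e^{-F}$ on $B$, where $F$ is a sum of functions $\eta_i\ell_i$ and hence is convex and $T$-Lipschitz. The masses of these components obey a linear recursion of depth at most $T$, whose nonnegative coefficients are given by the integrals $\int e^{-F}$. Relative error $\zeta$ in the integrals thus gives relative error $O(T\zeta)$ in the masses. Choosing $\zeta$ to be a sufficiently small inverse polynomial gives the wealth estimate. It also lets us couple all the samples in an execution with exact samples, except with probability $1/T$. That event adds $O(1)$ to the regret. ∎

## 3 Adapting to an unknown amount of drift

### 3.1 Algorithm structure

Let $\mathcal R$ be the set of rates $4^{-j}$ in $[d/\sqrt T,1/16]$. If $\mathcal R$ is empty, every bound below follows from $\operatorname{Regret}(u)\le2T$. So assume it is not.

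The algorithm runs in *epochs* numbered $0,1,\dots,|\mathcal R|$, and it starts afresh in each one. An epoch has a rate $\gamma$, a factor $\beta$, and a tracker called the *leader*, which uses an arbitrary fixed fallback.

- In epoch $0$, $\gamma=\min\mathcal R$ and $\beta=L^{-2}$. The leader is flat, with rate $\min\{1/16,d\sqrt{L/T}\}$.
- In epoch $e\ge1$, $\gamma$ is the $e$-th smallest element of $\mathcal R$ and $\beta=1$. The leader is full, with rate $\gamma$.

Within an epoch, renumber the remaining trials $1,\dots,T'$. For $0\le h<L$, a *block of level $h$* is an interval $\{(k-1)2^h+1,\dots,k2^h\}$. Every subinterval of $\{1,\dots,T'\}$ is a disjoint union of at most $2L$ blocks.

When a block $J$ begins, it draws a rate $\gamma_J$ independently of everything else:

$$\Pr(\gamma_J=\gamma')=\frac{\beta\gamma}{2\gamma'}\qquad(\gamma'\in\mathcal R,\ \gamma'\ge\gamma).$$

With the remaining probability, $\gamma_J=0$. If $\gamma_J>0$, the block starts a full tracker of that rate, called its *scout*. The *credit* $C$ is the total wealth of all scouts of the epoch, including those whose blocks have ended.

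---

**Trial $t$ of an epoch.**

1. Using fresh randomness, the leader tentatively performs steps 1–3 of the tracker and proposes a strategy $a_t\in S$.
2. With probability $1/2$, this is a *lead trial*: select $a_t$ and let the leader complete its step.
3. Otherwise discard the leader's tentative step and choose a uniformly random level. If the current block of that level has a scout, let it take a step with fallback $a_t$. If it has none, select $a_t$.
4. Estimate $C$ within $\pm1$. Unless this is the last epoch, raise an *alarm* and end the epoch if the estimate is at least $Z+1$, where $Z=4\kappa L^2\gamma T$.

---

Here $\kappa$ is the absolute constant of Claim 3.2. By Proposition 2.7, the algorithm runs in polynomial time, and we may analyze it assuming exact samples and valid credit estimates.

**Theorem 3.1.** *Against an oblivious adversary, this algorithm satisfies*
$$\operatorname{Regret}(u)=O(\gamma T\log^5T)$$
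*for every benchmark $u$ and every rate $\gamma$ admissible for $u$. If $u$ is constant, then $\operatorname{Regret}(u)=O(d\sqrt{T\log T})$.*

### 3.2 Analysis of the algorithm

#### 3.2.1 Local performance guarantees

Fix $u$ and an epoch, and condition on the history before that epoch. Let $\tau$ be its last trial and $C_\tau$ its final credit. The regret of the epoch is $R_{\rm lead}+R_{\rm scout}$, where

$$R_{\rm lead}=\mathbf E\sum_{t\le\tau}c_t\cdot(a_t-u_t),\qquad R_{\rm scout}=\mathbf E\sum_{t\le\tau}c_t\cdot(x_t-a_t).$$

**Claim 3.2.** *There is an absolute constant $\kappa\ge1$, not depending on the choice of threshold $Z$, such that:*

- *(a) In every epoch, $R_{\rm scout}\le\frac\kappa2\beta L^2\gamma T-Z\Pr(\text{alarm})$.*
- *(b) In an epoch $e\ge1$ whose rate is admissible for $u$, $R_{\rm lead}\le\frac\kappa2L^2\gamma T$.*
- *(c) In epoch $0$, if $u$ is constant, $R_{\rm lead}\le O(d\sqrt{LT})$.*

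*Proof.* Every block has $\mathbf E\gamma_J\le\beta L\gamma$, and at most one scout moves in each trial. Summing Lemma 2.4 over all scout steps gives $R_{\rm scout}\le O(\beta L^2\gamma T)-\mathbf EC_\tau$. The credit is nonnegative, and it is at least $Z$ after an alarm. This proves (a).

Whether $t$ is a lead trial is independent of $a_t$ and of the event $t\le\tau$. So $R_{\rm lead}$ is twice the leader's regret on the lead trials up to $\tau$. Theorem 2.6 now gives (b). It also gives (c) when $d\sqrt{L/T}\le1/16$, and otherwise (c) follows from $R_{\rm lead}\le2T$. ∎

The next claim handles a leader that is too slow for $u$. It shows that the scouts raise an alarm before the leader has lost much.

**Claim 3.3.** *Let $\gamma^*\in\mathcal R$ be admissible for $u$. In any epoch other than the last whose rate satisfies $\gamma\le\gamma^*$,*
$$R_{\rm lead}\le O(L^3\gamma^*T/\beta).$$

*Proof.* Imagine that the leader, and the coins selecting lead trials, continue through trial $T'$ regardless of the alarm. The leader receives no data from the scouts, and the costs are fixed in advance. So this process is independent of the block rates, the choices of level, and the scouts' own randomness.

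Put $r_t=0$ in lead trials and $r_t=c_t\cdot(a_t-u_t)$ otherwise. Then $|r_t|\le2$ and $R_{\rm lead}=2\,\mathbf E\sum_{t\le\tau}r_t$. From now on, condition on the leader's whole process, including the set of lead trials. The numbers $r_t$ are then fixed.

*Choosing the blocks.* Let

$$m_t=\max_{0\le s\le t}(r_1+\dots+r_s),\qquad G=4\kappa_1L^3\gamma T.$$

Cut $\{1,\dots,T'\}$ into the maximal intervals on which $\lfloor m_t/G\rfloor$ is constant. Cut each of these into at most $2L$ blocks, and call the resulting partition $\mathcal P$. For $J=[s,s']\in\mathcal P$, let $\rho_J=m_{s'}-m_{s-1}$. Then $0\le\rho_J\le G+2$.

Some possibly empty prefix of $J$ has $r$-sum at least $\rho_J$. Let $I_J$ be a shortest subinterval of $J$ with $r$-sum at least $\rho_J$. No prefix of $I_J$ has negative sum, since such a prefix could be deleted. Hence

$$\sum_{t\in I_J,\ t\le\tau}r_t\ge\rho_J\,\mathbf 1[\tau\ge s'].\tag{7}$$

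*Bounding the credit from below.* Let $E_J$ be the event $s\le\tau$, and let $F_J$ be the event that $E_J$ holds and $\gamma_J=\gamma^*$. Since $E_J$ is decided before $\gamma_J$ is drawn,

$$\Pr(F_J)=q\Pr(E_J),\qquad q=\frac{\beta\gamma}{2\gamma^*}.$$

On $F_J$, apply Lemma 2.5 to the scout of $J$ at time $\tau$, with the interval $I_J$. Here $\tilde u$ and $D$ are defined using the rate $\gamma^*$. Given the past, each non-lead trial $t\le\tau$ in $I_J$ goes to this scout with probability $1/L$. Its estimate is unbiased, and $\|\tilde u_t-u_t\|\le\gamma^*$. So by (7), its final wealth $W_J$ satisfies

$$L\,\mathbf E[\mathbf 1_{F_J}W_J]\ge\mathbf E\big[\mathbf 1_{F_J}\big(\rho_J\mathbf 1[\tau\ge s']-\pi_J\big)\big],$$

where

$$\pi_J=5\gamma^*|J|+\kappa_1L^2\Big(\frac{d^2}{\gamma^*}+D(J)\Big).$$

At most one block of $\mathcal P$ has begun but not ended by time $\tau$. All wealths are nonnegative, so summing over $\mathcal P$ gives

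$$L\,\mathbf EC_\tau\ge q\,\mathbf E\sum_{J\in\mathcal P}\mathbf 1_{E_J}(\rho_J-\pi_J)-(G+2).\tag{8}$$

*Concluding.* Let $X=\sum_J\mathbf 1_{E_J}\rho_J$. This is the value of $m_t$ at the end of the block of $\mathcal P$ containing $\tau$. Thus $X\ge\sum_{t\le\tau}r_t$, and at most $2L(X/G+1)$ of the events $E_J$ occur.

Both rates are at least $d/\sqrt T$, so $d^2/\gamma^*\le\gamma T$. By (5) and the choice of $G$,

$$\sum_J\mathbf 1_{E_J}\pi_J\le\frac{X+G}2+O(L^3\gamma^*T).$$

The credit is below $Z+2$ before trial $\tau$. By Lemma 2.4, one trial adds at most $O(d/\gamma)=O(\gamma T)$ to it. Therefore $C_\tau=O(L^2\gamma T)$. Substituting into (8),

$$\tfrac12\mathbf EX\le O(L^3\gamma^*T)+O(L^3\gamma T)/q=O(L^3\gamma^*T/\beta).$$

Averaging over the leader's process completes the proof. ∎

#### 3.2.2 Global performance guarantee

*Proof of Theorem 3.1.* The first bound is trivial for rates above $1/16$. Otherwise, by Observation 2.2, we may round the given rate up by a factor of at most $4$ to an admissible $\gamma^*\in\mathcal R$.

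Consider an epoch $e\ge1$ with rate $\gamma\ge\gamma^*$. We claim that, given any earlier history, the expected regret from its start through trial $T$ is at most $\kappa L^2\gamma T$. For the last epoch this is Claim 3.2. For an earlier one, backward induction and Claim 3.2 give the bound

$$\kappa L^2\gamma T-Z\Pr(\text{alarm})+\Pr(\text{alarm})\cdot\kappa L^2(4\gamma)T=\kappa L^2\gamma T.$$

It remains to count epoch $0$ and the epochs of rate less than $\gamma^*$. By Claims 3.2(a) and 3.3, epoch $0$ contributes $O(L^5\gamma^*T)$. Each of the others, at most $L$ in number, contributes $O(L^3\gamma^*T)$. This proves the first bound.

If $u$ is constant, then $\gamma^*=\min\mathcal R<4d/\sqrt T$ is admissible. By Claim 3.2(a) and (c), epoch $0$ contributes at most $O(d\sqrt{LT})-Z\Pr(\text{alarm})$. Later epochs occur only after that alarm, and then contribute at most $\kappa L^2\gamma^*T\le Z$. This proves the second bound. ∎

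### 3.3 Path length and variation

**Corollary 3.4.** *For every benchmark $u$ and every $p>0$, the same algorithm satisfies*
$$\operatorname{Regret}(u)=O\Big(\Big[d\sqrt T+T\big(d^2V_p(u)/T\big)^{\alpha(p)}\Big]\log^5T\Big).$$
*For $p=1$ this is $O\big((d\sqrt T+d^{4/5}P(u)^{2/5}T^{3/5})\log^5T\big)$.*

*Proof.* Write $V=V_p(u)$ and $\alpha=\alpha(p)$. Partition the trials greedily, from left to right, into intervals on which $u$ has diameter at most $\varepsilon$. In each interval but the last, $u$ takes a value at distance more than $\varepsilon$ from its first value in the next interval. Hence $N_u(\varepsilon)\le1+V/\varepsilon^p$.

Let $\gamma=\max\{\sqrt2\,d/\sqrt T,\ (2d^2V/T)^\alpha\}$. If $\gamma>1$ there is nothing to prove. On $[\gamma,\sqrt\gamma]$, the function $\varepsilon^{2-p}$ is largest at $\sqrt\gamma$ when $p\le2$, and at $\gamma$ when $p\ge2$. In both cases its maximum is $\gamma^{3-1/\alpha}$. Thus

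$$d^2\varepsilon^2N_u(\varepsilon)\le d^2\gamma+d^2V\gamma^{3-1/\alpha}\le\gamma^3T.$$

So $\gamma$ is admissible, and Theorem 3.1 applies. ∎

## 4 Lower bounds

### 4.1 A lower bound at every scale

The following theorem shows that the condition in Definition 2.1 has the right order at every scale $\varepsilon$.

**Theorem 4.1.** *Let $d\ge3$ and $0<\gamma\le\varepsilon\le\sqrt\gamma\le1$. Put $n_0=\lfloor(d-2)^2\varepsilon^2/\gamma^3\rfloor$. There is a compact set $S\subset\mathbb R^d$ such that every algorithm has*
$$\operatorname{Regret}(u)\ge\gamma T/128$$
*for some fixed cost sequence and some benchmark $u$ in $S$ that has diameter at most $\varepsilon$ and changes only after multiples of $n_0$ trials. When $\varepsilon=\sqrt\gamma$, the set $S$ can be chosen to depend only on $d$.*

Put $m=d-2$. We use strategy sets of the form

$$S=\big\{(1,\varphi,sz):(s,\varphi)\in\Phi,\ z\in\{-1,1\}^m\big\},$$

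where $\Phi\subseteq[0,1]^2$ contains $(1,1)$. Two strategies with the same pair $(s,\varphi)$ differ by $s[(1,1,z)-(1,1,z')]$. Their distance is therefore at most $2s$.

Divide the trials into phases of length $n_0\ge1$, the last possibly shorter. For each phase, independently draw $\theta$ uniformly from $[-1,1]^m$. For each trial, independently draw $\xi_t$ with density $f(\xi)=2\cos^2(\pi\xi)$ on $[-\frac12,\frac12]$. Given a parameter $\Delta\in(0,1]$, let the cost of $(1,\varphi,sz)$ be

$$\xi_t+\frac14\Big(\varphi-\frac\Delta m\,s\,\theta\cdot z\Big).$$

This is a linear function bounded by $1$ on $S$, and it does not depend on the algorithm's choices.

Fix a phase of length $n\le n_0$. Let $(1,\varphi_t,s_tz_t)$ be the algorithm's choices in this phase, and put $Q=\mathbf E\sum_ts_t^2$.

**Lemma 4.2.** *Let $h$ be a bounded function of the algorithm's random bits and of the observations before some trial $t$ of the phase. Then for each coordinate $i$,*
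$$\mathbf E[\theta_ih]\le\frac\Delta m\sqrt{Q\,\mathbf Eh^2}.$$

*Proof.* Extended by zero, $f$ is continuously differentiable and $f'$ vanishes wherever $f$ does. Also $\int f'=0$ and $\int(f')^2/f=4\pi^2$.

Fix the algorithm's random bits and the earlier phases. Given $\theta$, the density of the observations in this phase before trial $t$ is a product of translates of $f$. Differentiating under the integral gives

$$\frac\partial{\partial\theta_i}\mathbf E[h\mid\theta]=\mathbf E[h\Lambda\mid\theta],\qquad\Lambda=\frac\Delta{4m}\sum_{r<t}s_rz_{r,i}\frac{f'(\xi_r)}{f(\xi_r)}.$$

The summands are martingale differences, so after removing the conditioning $\mathbf E\Lambda^2\le(\pi\Delta/2m)^2Q$. Integration by parts in $\theta_i$, followed by Cauchy–Schwarz, gives

$$\mathbf E[\theta_ih]=\mathbf E\Big[\frac{1-\theta_i^2}2\,h\Lambda\Big]\le\frac{\pi\Delta}{4m}\sqrt{Q\,\mathbf Eh^2}.\qquad∎$$

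*Proof of Theorem 4.1.* In each phase, the benchmark uses a fixed pair $(s,\varphi)$ with $s\le\varepsilon/2$, together with $z=\operatorname{sign}\theta$. Its diameter is at most $\varepsilon$, and $\mathbf E[\theta\cdot z]=m/2$. It suffices to prove expected regret at least $n\gamma/128$ in each phase. Some outcome of the adversary's draws then gives the theorem. The terms $\xi_t$ cancel in the regret, so we omit them.

*The case $\varepsilon=\sqrt\gamma$.* Take $\Phi=\{(s,s^2):0\le s\le1\}$ and $\Delta=\varepsilon$. Then $n\le m^2/\Delta^4$. Apply Lemma 4.2 with $h=s_tz_{t,i}$. Four times the algorithm's expected cost is at least

$$Q-\frac{\Delta^2}m\sqrt Q\sum_t\sqrt{\mathbf Es_t^2}\ge Q\Big(1-\frac{\Delta^2\sqrt n}m\Big)\ge0.$$

The benchmark with $s=\Delta/4$ has expected cost $-n\Delta^2/64=-n\gamma/64$.

*The general case.* Take $\Phi=\{(\varepsilon/2,0),(1,1)\}$ and $\Delta=\gamma/(4\varepsilon)\le1/4$. Then $\Delta\sqrt n/m\le1/(4\sqrt\gamma)$.

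Let $F$ be the expected number of trials with $s_t=1$. Each such trial costs at least $3/16$, and $Q\le F+n\gamma/4$. For the other trials, apply Lemma 4.2 with $h=(\varepsilon/2)z_{t,i}\mathbf 1[s_t\ne1]$. Four times the algorithm's expected cost is at least

$$\frac34F-\frac{n\gamma}8\cdot\frac\Delta m\sqrt Q\ \ge\ \frac34F-\frac{\sqrt{n\gamma}}{32}\Big(\sqrt F+\frac{\sqrt{n\gamma}}2\Big)\ \ge\ -\frac{n\gamma}{32}.$$

The last step uses $\sqrt{n\gamma F}\le(n\gamma+F)/2$. Four times the expected cost of the benchmark with $s=\varepsilon/2$ is $-n\gamma/16$. So the expected regret is at least $n\gamma/128$. ∎

**Corollary 4.3.** *Let $d\ge3$, $p>0$ and $V\ge0$. There is a compact set $S\subset\mathbb R^d$ on which every algorithm has regret*
$$\Omega\Big(\min\Big\{T,\ d\sqrt T+T\big(d^2V/T\big)^{\alpha(p)}\Big\}\Big)$$
*against some oblivious adversary and some benchmark with $V_p(u)\le V$. For $p\le2$, the set $S$ depends only on $d$.*

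*Proof.* It suffices to prove the bound for each of the two summands separately.

Taking $\gamma=\min\{1,(d-2)/\sqrt T\}$ and $\varepsilon=\sqrt\gamma$ gives $n_0\ge T$. The benchmark is then constant, which handles the first summand.

For the second, assume $V>0$ and take $\gamma=\min\{1,(d^2V/(18T))^{\alpha(p)}\}$. Let $\varepsilon=\sqrt\gamma$ if $p\le2$, and $\varepsilon=\gamma$ otherwise. Since $n_0\ge d^2\varepsilon^2/(18\gamma^3)$, the benchmark of Theorem 4.1 satisfies

$$V_p(u)\le\frac{T\varepsilon^p}{n_0}\le\frac{18T}{d^2}\,\gamma^{1/\alpha(p)}\le V.\qquad∎$$

### 4.2 Application to quadratic costs

Suppose the costs are quadratic polynomials, bounded by $1$ in absolute value, on the Euclidean unit ball of $\mathbb R^r$. Mapping each point to its vector of monomials of degree at most two makes the costs linear, in dimension $d=\binom{r+2}2$.The linear part of such a polynomial has norm at most $1$, and its quadratic part has operator norm at most $2$. So the polynomial is 5-Lipschitz. A benchmark of Euclidean path length $P$ therefore has path length at most $5P$ in our sense. Corollary 3.4 gives regret

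$$\tilde O\big(r^2\sqrt T+r^{8/5}P^{2/5}T^{3/5}\big),$$

without knowledge of $P$.

The first construction in the proof of Theorem 4.1, with $d=3$, is this problem for $r=1$ with strongly convex costs. Thus, for quadratic costs, the gap between $P^{1/3}T^{2/3}$ and $P^{2/5}T^{3/5}$ left in [14] closes at its lower end. Our argument does not settle the case of general convex costs.
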